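# The Price of Convexifying Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a convex relaxation of a norm-bounded ReLU convolutional network has to be. With max pooling over $P$ patches, the optimal size at accuracy $\epsilon$ is $P^{\Theta(1/\epsilon^2)}$ for all large $P$. No feature map, kernel or semidefinite program improves on exhaustive search by more than a constant factor in the exponent, however much data is available. With average pooling, size can be traded against data: for a generalization bound of the form $\epsilon+C/\sqrt n$, the optimal size is $\exp\Theta\big(\frac1\epsilon+\frac1{\epsilon^2\log C}\big)$. Both statements ignore factors polynomial in the input dimension. The second holds at every fixed depth, up to polylogarithmic factors in the exponent. The lower bounds are unconditional and allow the relaxation to depend on the training inputs. The upper bounds are attained by $\ell_1$-constrained regression on random features.

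## 1 Introduction

Training a convolutional neural network (CNN) is a nonconvex problem. One route to guarantees is to enlarge the class of networks to a tractable convex set, and then to bound the Rademacher complexity of that set. Zhang, Liang and Wainwright [1] did this for two-layer CNNs with smooth activations. Their convexified CNN (CCNN) has excess risk of order $C/\sqrt n$ on $n$ examples.

Their analysis leaves three questions open. First, it handles average pooling but not max pooling. Second, for non-polynomial activations the constant $C$ is exponential in the norm of the filters. Third, it does not extend to deep networks, which the authors single out as a major open problem. In each case, one would like to know whether the obstacle belongs to their relaxation or to convexification itself.

In this paper we answer all three questions for the ReLU activation, with matching upper and lower bounds. Let $\epsilon$ be the accuracy relative to the norm of the network. Apart from an additive logarithm of the input dimension, the optimal sizes are as follows.

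| Architecture | Logarithm of the optimal size |
|---|---|
| Two layers, max pooling over $P$ patches | $\Theta(\epsilon^{-2}\log P)$, however large $C$ is |
| Two layers, average pooling or none | $\Theta(\epsilon^{-1}+\epsilon^{-2}/\log C)$ |
| Any fixed depth, average pooling or none | $\widetilde\Theta(\epsilon^{-1}+\epsilon^{-2}/\log C)$ |

Max pooling is therefore a real obstacle. Even for a single filter, no relaxation has size $F(\epsilon)\,\mathrm{poly}(P)$, for any function $F$. The exponential constant is also unavoidable, since lowering $\log C$ below $1/\epsilon$ raises the logarithm of the size proportionally. Fixed depth, on the other hand, costs only polylogarithmic factors in the exponent.

Section 2 defines the networks and their relaxations. Section 3 gives the algorithm and the results for two layers, and Section 4 treats deeper networks. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in the appendices.

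**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$. The set $\mathrm{absconv}(\mathcal G)$ consists of the finite combinations of elements of $\mathcal G$ with total absolute weight at most one. The symbols $c,c'$ denote positive universal constants that may change between occurrences. For a random variable, $\|\cdot\|_q$ is the $L_q$ norm.

## 2 Background and problem set-up

### 2.1 Convolutional neural networks

An input is a tuple $x=(z_1,\dots,z_P)$ of patches in the unit ball of $\mathbb R^d$. Our upper bounds hold for all such tuples, so they cover overlapping patches. The lower bounds use non-overlapping patches.

The two-layer networks with max pooling form the class
$$\mathcal F_{\max}=\mathrm{absconv}\Big\{x\mapsto\max_{p\in[P]}\sigma(\langle w,z_p\rangle):\ \|w\|\le1\Big\}.$$
For networks without max pooling, define
$$\mathcal F_1=\{x\mapsto\langle w,z_p\rangle:\ \|w\|\le1,\ p\in[P]\},\qquad \mathcal F_{l+1}=\mathrm{absconv}\{\sigma\circ f:\ f\in\mathcal F_l\}.$$
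The class $\mathcal F_L$ contains every depth-$L$ CNN, of any width, whose first-layer filters have Euclidean norm at most one and whose later units have incoming weights of $\ell_1$-norm at most one. Average pooling is allowed anywhere.

The class of [1], with ReLU activation, $r$ filters and radii $B_1,B_2$, lies in $B\mathcal F_2$ for $B=rB_1B_2\sqrt P$. We normalize to $B=1$. The general case follows by rescaling $\epsilon$ and $C$.

### 2.2 Convex relaxations

A convex set has *size* at most $M$ if it is an affine image of an affine slice of the cone of $M\times M$ positive semidefinite matrices. This covers linear programs, second-order cone programs and nuclear norm balls.

**Definition.** Let $X=(x_1,\dots,x_n)$ be a sequence of inputs. A convex set $\mathcal C\subseteq\mathbb R^n$ is an *$(\epsilon,C)$-relaxation* of $\mathcal F$ on $X$ if:

1. for every $f\in\mathcal F$, some $v\in\mathcal C$ satisfies $\max_i|v_i-f(x_i)|\le\epsilon$;
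2. for independent uniform signs $s_i$, we have $\mathbb E\sup_{v\in\mathcal C}\big|\frac1n\sum_is_iv_i\big|\le C/\sqrt n$.

Let $M(\mathcal F,\epsilon,C)$ be the supremum over $X$ of the smallest size of such a set.

Our upper bounds construct a single set of functions that satisfies both conditions on every $X$. For a convex $1$-Lipschitz loss $\mathcal L$, standard Rademacher bounds [2] show that its empirical risk minimizer obeys
$$\mathbb E\,\mathcal L(\hat f(x);y)\le\inf_{f\in\mathcal F}\mathbb E\,\mathcal L(f(x);y)+\epsilon+\frac{2C}{\sqrt n}.\tag{1}$$
Condition 1 cannot be weakened. By the minimax theorem, it holds whenever $\mathcal C$ comes within $\epsilon$ of each network in absolute loss under every distribution on $X$.

Our lower bounds allow $\mathcal C$ to depend arbitrarily on $X$, as the kernel matrix of a CCNN does.

## 3 Convexifying two-layer CNNs

### 3.1 Gaussian smoothing of the filters

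Both relaxations write a neuron as an average of bounded features over a shifted Gaussian. Let $G\sim N(0,I_d)$.

For max pooling, set $\tau=\epsilon/\sqrt{8\log(2P)}$ and
$$\phi(g,x)=\min\big\{1,\ \max_p\sigma(\tau\langle g,z_p\rangle)\big\}.\tag{2}$$
Since $\mathbb E\max_p|\langle G,z_p\rangle|\le\sqrt{2\log(2P)}$, we have
$$\Big|\mathbb E\,\phi(w/\tau+G,x)-\max_p\sigma(\langle w,z_p\rangle)\Big|\le\epsilon/2.\tag{3}$$

Without max pooling, we fix a bandwidth $s\ge1$ and use the real and imaginary parts of
$$\phi_s(g,z)=e^{-s(1-\|z\|^2)/2}\,e^{\mathrm i\sqrt s\langle g,z\rangle}.\tag{4}$$
These features satisfy the exact identity
$$e^{\mathrm i\langle v,z\rangle}=e^{s/2}\,\mathbb E\,\phi_s(v/\sqrt s+G,z).\tag{5}$$

A shift of length $R$ can be simulated by reweighting $e^{O(R^2)}$ samples of $G$. Increasing $s$ in (5) shortens the shift and enlarges the coefficient, which is the source of the trade-off.

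### 3.2 Algorithm

> **Algorithm 1.** *Input:* data $\{(x_i,y_i)\}_{i=1}^n$, an integer $m$ and a radius $R_0$.
> 1. Draw $g_1,\dots,g_m$ independently from $N(0,I_d)$.
> 2. Let $\Phi(x)$ list the features (2) at these points. Without max pooling, let it list the features (4) at these points and at all patches.
> 3. Minimize $\sum_i\mathcal L(\langle\beta,\Phi(x_i)\rangle;y_i)$ subject to $\|\beta\|_1\le R_0$.
>
> *Output:* the predictor $\hat f(x)=\langle\hat\beta,\Phi(x)\rangle$.

### 3.3 Theoretical results

Throughout, $\epsilon_0,c_1,c_2$ are positive universal constants and $\epsilon\le\epsilon_0$. The parameters of Algorithm 1 are specified in Appendix A.

**Theorem 1 (max pooling).** *Let $P\ge2$.*

*(a) With probability at least $1/2$, the feasible set of Algorithm 1 is an $(\epsilon,c_2\sqrt{\log M})$-relaxation of $\mathcal F_{\max}$ on every $X$, where its size is*
$$M\le d^{c_2}P^{c_2/\epsilon^2}.$$

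*(b) Suppose that $\log P\ge\exp\big(c_2(\log\log\frac1\epsilon)^2\big)$ and $d\ge c_2\epsilon^{-4}\log P$. Then*
$$M(\mathcal F_{\max},\epsilon,\infty)\ge P^{c_1/\epsilon^2}.$$
*The same lower bound holds for the dimension of any linear space that uniformly $\epsilon$-approximates $\mathcal F_{\max}$. It also holds for the radius of any ball that does so in the reproducing kernel Hilbert space of a kernel bounded by one.*

**Theorem 2 (average pooling).**

*(a) If $C\ge c_2(\epsilon^{-2}+\log(dP))$, then with probability at least $1/2$ the feasible set of Algorithm 1 is an $(\epsilon,C)$-relaxation of $\mathcal F_2$ on every $X$, and its size satisfies*
$$\log M\le c_2\Big(\frac1\epsilon+\frac1{\epsilon^2\log C}+\log(dP)\Big).$$

*(b) If $C\ge1/\epsilon$ and $d\ge1/\epsilon^2$, then*
$$\log M(\mathcal F_2,\epsilon,C)\ge c_1\Big(\frac1\epsilon+\frac1{\epsilon^2\log C}\Big).$$

Both lower bounds use networks with one filter, so parameter sharing does not avoid them.

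**Proof sketch.** For Theorem 1(b), the filter stores a string of $N$ symbols, and each patch tests $W$ of them. Max pooling reports the largest fraction of successful tests, multiplied by $\sqrt{W/N}$. We construct tests with $N/W\asymp\epsilon^{-2}$ for which approximating this fraction takes polynomials of degree $\Omega(N)$. We then hide each symbol behind $\Theta(\log P)/W$ bits. This turns the degree bound into a dimension bound of $P^{\Omega(N/W)}$.

For Theorem 2(b), we show that a small relaxation contains a point that correlates with pure noise. The point is a signed average of networks. To prove it feasible, we reveal the noise as a Brownian motion and show that the negative eigenvalues of the associated matrix stay bounded.

**Remark on the number of patches.** The threshold on $P$ in Theorem 1(b) can be made polynomial at a small cost. For every $\delta>0$, the lower bound $P^{\Omega_\delta(\epsilon^{-2+\delta})}$ holds once $P\ge\epsilon^{-c(\delta)}$, for all sufficiently small $\epsilon$. See Appendix B.

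**Remark on the exponential constant.** By Theorem 2(b), every relaxation of size $e^{O(1/\epsilon)}$ has $C=e^{\Omega(1/\epsilon)}$. At the other extreme, polynomial sample complexity requires size $\exp\Theta(\epsilon^{-2}/\log\frac1\epsilon)$. Varying the bandwidth in (4) attains every point in between.

## 4 Convexifying multi-layer CNNs

Since $\sigma\circ\sigma=\sigma$, we have $\mathcal F_2\subseteq\mathcal F_L$ for $L\ge2$, so Theorem 2(b) applies at every depth. It remains nearly tight.

**Theorem 3 (depth).** *Fix $L\ge2$. There is a quantity $\Lambda=(\log(dP/\epsilon))^{O_L(1)}$ with the following property. Whenever $\log C\ge\Lambda$, an $\ell_1$-ball over a finite set of features is an $(\epsilon,C)$-relaxation of $\mathcal F_L$ on every $X$, and its size satisfies*
$$\log M\le\Lambda\Big(\frac1\epsilon+\frac1{\epsilon^2\log C}\Big).$$

Thus one convex program satisfies the oracle inequality (1) against the best depth-$L$ network. Depth does not change the powers of $1/\epsilon$.

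**Remark on small pooling windows.** For $a,b\ge0$,
$$\max\{a,b\}=\sigma\Big(\frac{a+b}2\Big)+\sigma\Big(\frac{a-b}2\Big)+\sigma\Big(\frac{b-a}2\Big).$$
Theorem 3 therefore covers a bounded number of max pooling layers with bounded windows. The obstruction in Theorem 1 arises when the maximum ranges over many patches.

## 5 Related work

Kernel relaxations of neurons and networks were developed in [3, 4] and adapted to CNNs in [1]. Goel, Kanade, Klivans and Thaler [5] obtained the bound $e^{O(1/\epsilon)}$ for ReLUs, which corresponds to the large-$C$ end of Theorem 2(a). For deep networks, their power of $1/\epsilon$ grows with the depth. Daniely, Linial and Shalev-Shwartz [6] proved lower bounds for learning halfspaces with fixed features. Exact convex formulations [7, 8] are infinite-dimensional or have size exponential in the patch dimension. Trading data against computation was studied in [9, 10]. The sample complexity of max pooling is known to depend only polylogarithmically on $P$ [11].

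Theorem 1(b) builds on the theory of approximate degree. Bun and Thaler [12] introduced the recursive amplification that we follow, and obtained DNF formulas of polylogarithmic width and approximate degree $N^{1-\delta}$. Sherstov [13] achieved constant width. We need degree $\Omega(N)$ together with a constant gap in the fraction of satisfied literals, and Lemma 2 supplies both. Our moment-matching measures are variants of Špalek's dual polynomial [14], and encoding symbols so as to gain degree appears in [15]. The passage from degree to dimension follows the pattern matrix method [16].

Lower bounds for general semidefinite relaxations were proved by Lee, Raghavendra and Steurer [17]. Exponential bounds for constraint satisfaction and other combinatorial problems have appeared recently [18, 19]. Our signed average is an instance of pseudo-calibration [20], which was applied to general linear programs in [21]. We prove the required positivity directly, since we need the exponent up to a constant factor.

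The upper bounds use random Fourier features [22], Gaussian perturbations as in PAC-Bayes margin bounds [23], and multilevel Monte Carlo for nested expectations [24].

## 6 Conclusion

We have determined the optimal size of convex relaxations of ReLU CNNs. Max pooling forces exhaustive search, average pooling admits a sharp trade-off between size and data, and fixed depth changes little.

The lower bounds are worst-case over inputs and concern relaxations whose constraints do not depend on the labels. They are not lower bounds for arbitrary learning algorithms, and we have not optimized their constants. It remains open whether a nonconvex method can learn $\mathcal F_2$ under every distribution in time $e^{o(1/\epsilon)}\mathrm{poly}(d,P)$.

## A Proofs of Theorems 1(a) and 2(a)

Notation introduced in an appendix is local to it.

**Lemma 1.** *Let $R,\lambda\ge1$ and $\eta\in(0,1/2]$. Let $\phi(g,x)\in[-1,1]$ be $\lambda(1+\|g\|)$-Lipschitz in $x$ for the metric $\max_p\|z_p-z_p'\|$. Draw $m\ge(dP\lambda/\eta)^ce^{cR^2}$ independent standard Gaussians $g_l$, where $c$ is large enough. With probability at least $3/4$, every $v$ with $\|v\|\le R$ has weights $\beta$ such that $\|\beta\|_1\le2$ and*
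$$\sup_x\Big|\sum_l\beta_l\phi(g_l,x)-\mathbb E\,\phi(v+G,x)\Big|\le\eta.$$

*Proof.* The likelihood ratio $\ell_v(g)=e^{\langle v,g\rangle-\|v\|^2/2}$ satisfies $\mathbb E\,\phi(v+G,x)=\mathbb E\,\ell_v(G)\phi(G,x)$ and $\mathbb E\,\ell_v(G)^2\le e^{R^2}$. Truncating it at $T=4e^{R^2}/\eta$ changes the expectation by at most $\eta/4$. Set $\beta_l=\min\{\ell_v(g_l),T\}/m$.

The map $(v,x)\mapsto\min\{\ell_v(g),T\}\phi(g,x)$ is bounded by $T$ and is $T(R+\lambda)(1+\|g\|)$-Lipschitz. With probability at least $7/8$, the average of the $\|g_l\|$ is at most $8\sqrt d$. It then suffices to control the empirical mean, to within $\eta/4$, on a net whose cardinality has logarithm $O(dP\log(dTR\lambda/\eta))$. Hoeffding's inequality does this for the stated $m$. Applying the same argument to $\phi\equiv1$ gives $\|\beta\|_1\le2$. ∎

An $\ell_1$-ball of radius $R_0$ over $m'$ features bounded by one has size at most $2m'+1$. By the maximal inequality for sub-Gaussian variables, it satisfies condition 2 with
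$$C=R_0\sqrt{2\log(2m')}.\tag{6}$$
The ball is convex and symmetric, so it is enough to approximate single neurons.

For Theorem 1(a), combine (3) with Lemma 1, taking $R=1/\tau$, $\eta=\epsilon/2$ and $R_0=2$.

For Theorem 2(a), let $\tilde\sigma$ be the continuous $4$-periodic function that equals $\sigma$ on $[-1,1]$ and is linear on $[1,3]$. It is $1$-Lipschitz, and its Fourier coefficients are $O(1/j^2)$. Hence for each $\eta\le1$ there is a sum of $O(1/\eta)$ terms with
$$\sup_u\Big|\tilde\sigma(u)-\sum_jb_je^{\mathrm i\omega_ju}\Big|\le\frac\eta4,\qquad|\omega_j|\le\frac c\eta,\qquad\sum_j|b_j|\le c.\tag{7}$$
Take $\eta=\epsilon$ and $s=\min\{\log C,1/\epsilon\}$, and use (5) with $v=\omega_jw$. Apply Lemma 1 for a single patch to the real and imaginary parts of $\phi_s$, with $\lambda=s$, $R=c/(\epsilon\sqrt s)$ and accuracy $c'\epsilon e^{-s/2}$. Every neuron is then approximated within $\epsilon$ using
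$$R_0=ce^{s/2},\qquad\log m'\le c\Big(s+\frac1{\epsilon^2s}+\log\frac{dP}\epsilon\Big).$$
This is the claimed size. The right side of (6) is at most $c\sqrt C\sqrt{\epsilon^{-2}+\log(dP)}$, which is at most $C$ when $c_2$ is large enough. ∎

## B Proof of Theorem 1(b)

A *term system* has $N$ slots, a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, a width $W$, and a nonempty family of terms. A term is a set of $W$ pairs $(j,s)\in[N]\times\Sigma$ with distinct slots $j$. The value of a string $u\in\Sigma^N$ is
$$\mathrm{val}(u)=\max_{\text{terms }T}\ \frac1W\,\big|\{(j,s)\in T:\ u_j=s\}\big|.$$
A function on $\Sigma^N$ has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ slots. Let $\mathrm{err}_D$ be the least uniform error in approximating $\mathrm{val}$ by such a function.

The first lemma provides narrow systems of linear degree.

**Lemma 2.** *There is a universal constant $k_0$ such that, for all sufficiently large $K$, some term system has*
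$$K/2\le N/W\le K,\qquad|\Sigma|\le N,\qquad W\le e^{c(\log\log K)^2},\qquad\mathrm{err}_{N/k_0}\ge1/4.$$

See Appendix B.1 for the proof. The second lemma converts degree into dimension.

**Lemma 3.** *Suppose that a term system has $\mathrm{err}_D\sqrt{W/N}\ge4\epsilon$. Suppose also that $H=\lfloor P^{1/(2W)}\rfloor\ge(2N|\Sigma|)^2$ and $d\ge c_2\epsilon^{-4}\log P$. Then there is a finite set of inputs on which $\epsilon$-approximating $\mathcal F_{\max}$ requires dimension at least $\epsilon^2H^{D/2}$. For a kernel bounded by one, it requires Hilbert norm at least $\epsilon H^{D/4}$.*

See Appendix B.3 for the proof.

To prove the theorem, apply Lemma 2 with $K=1/(16\epsilon)^2$, and then Lemma 3 with $D=N/k_0$. The assumption on $P$ gives the required bound on $H$. Moreover,
$$H^D\ge P^{N/(4Wk_0)}\ge P^{K/(8k_0)}.$$
For small $\epsilon$, this absorbs the prefactors $\epsilon^2$ and $\epsilon$. Finally, a convex set of size $M$ spans a space of dimension at most $M^2+1$. ∎

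For the remark on the number of patches, we use the following result [13]. For each $\delta>0$, there are DNF formulas on $N$ variables, of constant width $W$, that need degree $\Omega(N^{1-\delta})$ for approximation within $1/3$.

Replace each short term by all its extensions to width $W$. Then $\mathrm{val}$ equals $1$ on satisfying strings and is at most $1-1/W$ on the others. An approximation of $\mathrm{val}$ within $1/(4W)$, composed with a fixed univariate polynomial, approximates the formula within $1/3$. So Lemma 3 applies with $N=\Theta_\delta(\epsilon^{-2})$ and $D=\Omega_\delta(N^{1-\delta})$.

### B.1 Proof of Lemma 2

The following step raises the ratio of degree to slots from $k^{-1.2}$ to $k^{-1}$, and it increases $N/W$ at the same time.

**Lemma 4.** *Let $k$ exceed a sufficiently large universal constant, and put $t=\lceil\log k\rceil$ and $A=\lceil k^{0.6}\rceil$. Given a term system with $AN\ge k/2$, set $r=\lceil\log_2(N|\Sigma|t)\rceil$ and $m=12rt$. Then there is a system with $N'=ANm$ slots, width $Wm$ and at most $N'$ letters, such that*
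$$\mathrm{err}'_{N'/k}\ge\mathrm{err}_{N/k^{1.2}}-9/t.$$

Choose $k_0$ large, and let $k_{i+1}=k_i^{1.2}$ and $A_i=\lceil k_i^{0.6}\rceil$. Put $K_i=K/(A_0\cdots A_{i-1})$, and let $J$ be the first index with $K_J<k_J$. For $K\ge k_0$, we have $1\le J=O(\log\log K)$ and $K_J\ge k_{J-1}/A_{J-1}\ge1$.

Start from the system with $\lfloor K_J\rfloor$ slots, alphabet $\{0,1\}$ and the single term $\{(1,1)\}$. Functions of degree $\lfloor K_J\rfloor/k_J<1$ are constant, so the error at that degree is $1/2$.

Apply Lemma 4 with $k=k_{J-1},\dots,k_0$ in turn. Before the step with $k=k_i$, the ratio $N/W$ lies in $[K_{i+1}/2,K_{i+1}]$. Hence $A_iN\ge K_i/2\ge k_i/2$, as required, and the final ratio lies in $[K/2,K]$. The total loss in error is at most
$$\sum_i\frac9{\log k_i}\le\frac{54}{\log k_0}\le\frac14.$$
As long as $W\le K$, each step multiplies $W$ by $O(\log^2K)$. For large $K$, induction therefore gives $W\le(\log K)^{3J}\le K$ throughout. ∎

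### B.2 Proof of Lemma 4

**A code.** Let $Q$ be a prime in $[9t^2,18t^2]$. We claim that some linear map $E:\mathbb F_Q^r\times\mathbb F_Q^{4r}\to\mathbb F_Q^m$ has these properties:

- The image of every nonzero vector has fewer than $m/t$ zero entries.
- For fixed $s$ and uniform $\zeta$, any $r$ entries of $E(s,\zeta)$ are jointly uniform.

For a random linear map, the first property fails with probability at most $Q^{5r}(et/Q)^{12r}\le Q^{-r}$. The second fails with probability at most $\binom mrQ^rQ^{-4r}\le Q^{-2r}$. This proves the claim.

Identify $\Sigma$ with a subset of $\mathbb F_Q^r$, and call the vectors $E(s,\zeta)$ the *codewords* of $s$. Codewords of different letters agree in fewer than $m/t$ positions.

**Two distributions with equal moments.** Let $\ell=\lceil k^{0.9}\rceil$. Consider the $\ell+2$ nodes $0$, $t$ and $t^5j^2$ for $j\in[\ell]$. Give node $y$ a weight proportional to $\prod_{y'\ne y}(y-y')^{-1}$, normalized so that node $0$ has weight one. These divided-difference weights annihilate all polynomials of degree at most $\ell$. The absolute weight of $t^5j^2$ is
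$$\frac2{t^4j^2-1}\cdot\frac{\ell!^2}{(\ell-j)!(\ell+j)!}\le\frac{4e^{-j^2/(2\ell)}}{t^4j^2}.$$
These absolute weights sum to at most $7/t^4$, so node $t$ has negative weight.

Normalize the positive and negative parts to probability measures $\nu_0$ and $\nu_1$. Their first $\ell$ moments agree, $\nu_0(\{0\})\ge1-7/t^4$, and $\nu_1$ is supported on $[t,\infty)$. With $\theta=1/(4t^5\ell)$, a variable $\mu$ drawn from either measure satisfies
$$\mathbb E\,\mu e^{\theta\mu}\le2t+4t\sum_{j\ge1}e^{-j^2/(4\ell)}\le10t\sqrt\ell,\qquad\text{so}\qquad\mathbb E\,e^{\theta\mu}\le e^{10\theta t\sqrt\ell}.\tag{8}$$
We take $k$ large enough that
$$t\ge126,\qquad A\ge40Qt\sqrt\ell,\qquad\theta\ge4/k,\qquad12tA/(k\ell)\le k^{-1.2}.\tag{9}$$

**The new system.** Its letters are a blank and the *items* $(j,i,a)\in[N]\times[m]\times\mathbb F_Q$. To form a new term, take an old term and choose a codeword $y^j$ of $s$ for each of its pairs $(j,s)$. Then assign the $Wm$ items $(j,i,y_i^j)$ to distinct slots in $[N']$. All such choices are allowed.

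**A random encoding.** Given $u\in\Sigma^N$, choose independent uniform codewords $y^j$ of the letters $u_j$. Call item $(j,i,a)$ *true* if $a=y_i^j$, and *false* otherwise. Independently give each item an intensity $\mu_{j,i,a}$, drawn from $\nu_1$ if the item is true and from $\nu_0$ if it is false.

Let $S$ be the total intensity. If $S\le N'$, form a string $u'$ by filling the $N'$ slots independently. Each slot receives item $(j,i,a)$ with probability $\mu_{j,i,a}/N'$, and is blank otherwise.

**The encoding preserves the value.** Call position $(j,i)$ *noisy* if one of its false items has nonzero intensity. Call it *missing* if its true item does not occur in $u'$.

Positions are noisy independently, each with probability at most $7Q/t^4\le1/t$. Given intensities with $S\le N'$, any $h$ specified positions are all missing with probability at most $e^{-th}\le t^{-h}$. Thus a given $j$ has at least $6m/t$ positions of a given kind with probability at most
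$$\binom m{6m/t}t^{-6m/t}\le(e/6)^{72r}.$$
By a union bound, outside an event of probability $1/t$, every $j$ has fewer than $6m/t$ positions of each kind. Assume this holds.

For a best old term, choose the actual codewords at its satisfied pairs, and assign their items to slots where they occur whenever possible. This gives $\mathrm{val}'(u')\ge\mathrm{val}(u)-6/t$.

Conversely, suppose $s\ne u_j$. An item from a codeword of $s$ can occur in $u'$ only if that codeword agrees with $y^j$ at its position, or the position is noisy. This accounts for at most $7m/t$ items. Therefore
$$|\mathrm{val}'(u')-\mathrm{val}(u)|\le7/t.\tag{10}$$

**The encoding lowers the degree.** Let $q$ have degree at most $D'=N'/k$ and approximate $\mathrm{val}'$ with the optimal error $\eta\le1/2$. In particular, $|q|\le3/2$.

On the simplex $\{\mu\ge0,\ S\le N'\}$, the expectation of $q(u')$ given the intensities is a polynomial $\tilde q(\mu)$ of degree at most $D'$. Use this polynomial also when $S>N'$, and define
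$$p(u)=\mathbb E\,\tilde q(\mu).$$

Consider one monomial of $\tilde q$. Because the moments match, its expectation given the codewords depends on $y_i^j$ only if the monomial has degree greater than $\ell$ at position $(j,i)$. After averaging over codewords, it depends on $u_j$ only if there are more than $r$ such positions $i$. By (9), the degree of $p$ is therefore at most
$$\frac{D'}{\ell r}=\frac{12tAN}{k\ell}\le\frac N{k^{1.2}}.$$

**Overflow is negligible.** A polynomial of degree at most $D'$ that is bounded by one on $[0,1]$ is bounded by $(4y)^{D'}$ at $y\ge1$, by the extremal property of Chebyshev polynomials. Applying this along the ray through $\mu$ gives $|\tilde q(\mu)|\le\frac32(4S/N')^{D'}$ when $S>N'$. On that event,
$$(4S/N')^{D'}\le e^{2S/k}\le e^{\theta S-\theta N'/2}.$$
There are $NmQ$ items, so (8) and (9) give $\mathbb E\,e^{\theta S}\le e^{\theta N'/4}$. Consequently,
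$$\mathbb E\big[(|\tilde q(\mu)|+1)\mathbf 1\{S>N'\}\big]\le\tfrac52e^{-\theta N'/4}\le\tfrac52e^{-m/2}\le1/t.$$
Together with (10) and its failure probability, this shows that $|p(u)-\mathrm{val}(u)|\le\eta+9/t$ for every $u$. ∎

### B.3 Proof of Lemma 3

View a matrix as an integral operator with respect to the uniform probability measures on its rows and columns. Duality of the operator and nuclear norms gives
$$\mathbb E[\psi F]\le\|\psi\|_{\mathrm{op}}\|F\|_*.\tag{11}$$
If $|F|\le2$, then $\|F\|_*\le2\sqrt{\mathrm{rank}\,F}$. If $F(a,x)=\langle v_a,\Phi(x)\rangle$ with $\|\Phi(x)\|\le1$, then $\|F\|_*\le\max_a\|v_a\|$.

**Filters and inputs.** For $a\in[H]^N$, define the unit filter $w_a=N^{-1/2}\sum_je_{j,a_j}\in\mathbb R^{N\times H}$.

For each tuple $\pi$ of maps $\pi_1,\dots,\pi_N:[H]\to\Sigma$, define an input $x_\pi$. Its patches are the vectors $W^{-1/2}\sum_{(j,h)\in U}e_{j,h}$, where the pairs in $U$ have distinct first coordinates and $\{(j,\pi_j(h)):(j,h)\in U\}$ is contained in a term. All patches come from a fixed set of at most $(NH+1)^W\le P$ vectors, and we pad each input with zero patches. Writing $u_j=\pi_j(a_j)$, we have
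$$\max_p\sigma(\langle w_a,z_p\rangle)=\sqrt{W/N}\ \mathrm{val}(u).\tag{12}$$

The total number of filters and patches has logarithm $O(\epsilon^{-2}\log P)$. By the Johnson–Lindenstrauss lemma, followed by rescaling, we can move them into the unit ball of $\mathbb R^d$ while changing each inner product by at most $\epsilon$. Any $\epsilon$-approximation of these networks then gives a matrix $F(a,\pi)$ within $2\epsilon$ of (12).

**The witness.** By linear programming duality, there is a function $g$ on $\Sigma^N$ that is orthogonal to all functions of degree at most $D$ and satisfies $\mathbb E|g|=1$ and $\mathbb E[g\cdot\mathrm{val}]=\mathrm{err}_D$. Set $\psi(a,\pi)=g(u)$. For fixed $a$ the string $u$ is uniform, so $\mathbb E[\psi F]\ge2\epsilon$.

Let $g=\sum_{|I|>D}g_I$ be the Efron–Stein decomposition. Since $\mathbb E|g|=1$,
$$\|g_I\|_2^2\le\|\mathbb E[g\mid u_I]\|_2^2\le|\Sigma|^{|I|}.$$
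Values of $\pi_j$ at different arguments are independent, so
$$\mathbb E_\pi\,\psi(a,\pi)\psi(a',\pi)=\sum_I\|g_I\|_2^2\,\mathbf 1\{a_I=a'_I\}.$$
The kernel $\mathbf 1\{a_I=a_I'\}$ has operator norm $H^{-|I|}$. Hence
$$\|\psi\|_{\mathrm{op}}^2\le\sum_{i>D}(N|\Sigma|/H)^i\le H^{-D/2}.$$
Both claims now follow from (11). ∎

## C Proof of Theorem 2(b)

For a bounded set $\mathcal C\subseteq\mathbb R^n$, put $h(y)=\sup_{v\in\mathcal C}|\langle y,v\rangle|$. Let $Y\sim N(0,I_n)$.

**Lemma 5.** *Let $w,w'$ be independent and uniform on a finite set, let $\xi_w\in\mathbb R^n$, and put $\kappa=\langle\xi_w,\xi_{w'}\rangle$. Suppose that $\|\kappa\|_{4N}\le\rho\le1/2$ for an integer $N\ge1$, and that $\mathcal C$ has size $M\le\rho^{-N/2}$. If points $f_w\in\mathcal C$ satisfy $\langle\xi_w,f_w\rangle\ge\gamma>0$ with probability at least $3/4$, then $\|h(Y)\|_2\ge c\gamma$.*

See Appendix C.1 for the proof. In the other direction, the equivalence of Gaussian moments and the contraction principle [25] show that condition 2 implies
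$$\|h(Y)\|_2\le c\,C\sqrt{n\log(2n)}.\tag{13}$$

**The hard family.** Let $k$ be even, and let $b$ be a positive integer with $12\epsilon k\sqrt b\le1$. Then $kb\le d$. Draw $w$ uniformly from $\{\pm(kb)^{-1/2}\}^{k\times b}$. Draw a patch $z\in\mathbb R^{k\times b}$ by placing one entry $\pm k^{-1/2}$ in each row, with uniform sign and position. All patches of an input equal $z$. Then
$$\langle w,z\rangle=\frac{u_1+\dots+u_k}{k\sqrt b},$$
where, for fixed $w$, the signs $u_l$ contributed by the rows are independent and uniform.

Paturi [26] showed that approximating the majority of $k-1$ bits within $1/3$ needs degree greater than $\alpha k$, for a universal $\alpha>0$. For odd $s$, we have $\sigma(s+1)-\sigma(s-1)=2\cdot\mathbf 1\{s>0\}$. So the same degree bound holds for $\sigma(\sum_lu_l)$.

By duality, there is a function $g$ on $\{\pm1\}^k$ with no Fourier coefficients of degree at most $\alpha k$, such that $\mathbb E|g|=1$ and $\mathbb E[g\,\sigma(\sum_lu_l)]\ge1/3$. In particular, $|g|\le2^k$ and $\mathbb Eg^2\le2^k$. Put $\psi(w,z)=g(u)$. For every $w$,
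$$\mathbb E_z\big[\psi(w,z)\sigma(\langle w,z\rangle)-\epsilon|\psi(w,z)|\big]\ge3\epsilon.\tag{14}$$

Let $o_l$ be the cosine between the $l$-th rows of $w$ and $w'$. Then
$$\kappa_0(w,w'):=\mathbb E_z\,\psi(w,z)\psi(w',z)=\sum_I\hat g(I)^2\prod_{l\in I}o_l.$$
The $o_l$ are independent, and $\|o_l\|_q\le\sqrt{q/b}$ by Khintchine's inequality. So there is a universal $\beta\in(0,1)$ such that
$$\|\kappa_0\|_q\le2^k(q/b)^{\alpha k/2}\le e^{-10k}\qquad\text{for }2\le q\le\beta b.\tag{15}$$

**The term $1/\epsilon$.** Take $b=\lceil2/\beta\rceil$ and the largest admissible $k$, so that $k\ge c/\epsilon$. Let $X$ list all the inputs above. We have $\|\psi\|_{\mathrm{op}}^2\le\|\kappa_0\|_2$. By (11), (14) and (15), any $\epsilon$-approximation has rank at least $\epsilon^2e^{10k}$. Hence $\log M\ge c/\epsilon$.

**The term $1/(\epsilon^2\log C)$.** Let $k$ be the least even integer that is at least $\log C$. It is large, since $e^k\ge1/\epsilon$. Put $b=\lfloor(12\epsilon k)^{-2}\rfloor$. If $\beta b<8$, then $\log C\ge c/\epsilon$ and the previous bound suffices.

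Otherwise, put $N=\lfloor\beta b/4\rfloor$ and $q=4N\le e^{2k}$. Draw $n=\lceil e^{30k}\rceil$ independent inputs, and let $\kappa_X$ be the empirical version of $\kappa_0$. Over the inputs and $w,w'$, Hoeffding's inequality gives
$$\|\kappa_X-\kappa_0\|_q\le c\,4^k\sqrt{q/n}\le e^{-12k}.$$
By (15) and Markov's inequality, with probability at least $3/4$ over $X$ we have $\|\kappa_X\|_q\le e^{-9k}$, where this norm is over $w,w'$.

For each $w$, the empirical version of (14) is at least $2\epsilon$, except with probability at most $4^{k+1}/(n\epsilon^2)\le1/16$. So with probability at least $3/4$ over $X$, this holds for at least three quarters of the $w$. Fix an $X$ with both properties.

Let $\mathcal C$ be any $(\epsilon,C)$-relaxation on $X$, and let $f_w\in\mathcal C$ approximate the neuron $w$. Define
$$\xi_w=e^{4k}n^{-1/2}\big(\psi(w,z_i)\big)_{i\le n}.$$
Then $\|\kappa\|_{4N}\le e^{-k}$, and $\langle\xi_w,f_w\rangle\ge2\epsilon e^{4k}\sqrt n\ge e^{3k}\sqrt n$ for at least three quarters of the $w$.

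If $M\le e^{kN/2}$, Lemma 5 and (13) give $e^{3k}\le c\sqrt k\,e^k$, which is false for large $k$. Therefore $\log M\ge kN/2\ge c/(\epsilon^2\log C)$. ∎

### C.1 Proof of Lemma 5

**Normalization.** Choose a matrix $A_w\succeq0$ in the semidefinite description of $\mathcal C$ that maps to $f_w$. Put $\bar A=\mathbb EA_w$ and $B_w=\bar A^{-1/2}A_w\bar A^{-1/2}$, working on the range of $\bar A$. Then $\mathbb E\,\mathrm{tr}B_w\le M$.

With probability at least $1/2$, both $\mathrm{tr}B_w\le4M$ and $\langle\xi_w,f_w\rangle\ge\gamma$. Write $\mathbb E'$ for expectation over $w$ after multiplication by the indicator of this event.

Let $\varphi_w=(1,\xi_w,\dots,\xi_w^{\otimes N})$, and let $\varphi_w^{\rm top}$ retain only its last block. Let $S_i$ contract the first tensor factor with the basis vector $e_i$, sending the scalar block to zero. Then
$$S_i\varphi_w=\xi_{w,i}(\varphi_w-\varphi_w^{\rm top}),\qquad\sum_iS_i^\top S_i\preceq I.$$
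We also write $S_i$ for $I\otimes S_i$.

**A matrix martingale.** Let $(Y_\tau)_{\tau\le1}$ be a standard Brownian motion with $Y_1=Y$. Define iterated integrals by $I_0=1$ and $dI_j=I_{j-1}\langle\xi_w,dY_\tau\rangle$, with $I_j=0$ at time zero for $j\ge1$. Different orders are orthogonal, and $\mathbb E_Y\,I_j(w)I_j(w')=(\tau\kappa)^j/j!$. Put
$$\ell_w=\sum_{j=0}^NI_j(w),\qquad G_\tau=\mathbb E'\big[\ell_w\,B_w\otimes\varphi_w\varphi_w^\top\big].$$
Then $G_0\succeq0$ and $dG=\sum_iV_i\,dY_i$. Each $V_i$ is symmetric, and
$$V_i=S_iG+R_i,\qquad R_i=\mathbb E'\big[\xi_{w,i}\,B_w\otimes(\ell_w\varphi_w^{\rm top}-I_N(w)\varphi_w)\varphi_w^\top\big].$$

Expand the squared Frobenius norms as expectations over $w,w'$. For each of the two parts of $R_i$, the expected squared norms sum over $i$ to at most
$$16M^2\,\mathbb E\Big[|\kappa|^{N+1}\Big(\sum_{j=0}^N|\kappa|^j\Big)^2\Big]\le32M^2\rho^N\le32.$$
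Only moments of order at most $3N+1\le4N$ occur here. Thus $\sum_i\mathbb E\|R_i\|_F^2\le128$.

**The negative eigenvalues stay bounded.** Let $\chi$ vanish on $[0,\infty)$ and be twice continuously differentiable, with $\chi''(t)=\min\{\sigma(-t),1\}$. Direct integration gives
$$t^2\chi''(t)\le6\chi(t),\qquad\sigma(-t)^2\le6\chi(t)+1.$$

The function $G\mapsto\mathrm{tr}\,\chi(G)$ is twice continuously differentiable [27]. In an eigenbasis of $G$, with eigenvalues $g_a$, its second derivative in a symmetric direction $V$ is
$$\sum_{a,b}\frac{\chi'(g_a)-\chi'(g_b)}{g_a-g_b}\,V_{ab}^2\le2\,\mathrm{tr}\big(\chi''(G)V^2\big).$$
The quotient is read as $\chi''(g_a)$ when $g_a=g_b$, and the inequality uses that $\chi''$ is monotone and nonnegative. Itô's formula now gives
$$\frac d{d\tau}\mathbb E\,\mathrm{tr}\,\chi(G)\le\sum_i\mathbb E\big\|(S_iG+R_i)\chi''(G)^{1/2}\big\|_F^2\le12\,\mathbb E\,\mathrm{tr}\,\chi(G)+256.$$
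By Grönwall's inequality, $\nu=\sigma(-\lambda_{\min}(G_1))$ satisfies $\mathbb E\nu^2\le c$.

**A feasible point.** At time one, the scalar block of $G_1$ shows that $\mathbb E'[\ell_wA_w]+\nu\bar A\succeq0$. Put $\lambda=1+\nu+|\mathbb E'\ell_w|$. Since $\mathbb E_Y(\mathbb E'\ell_w)^2\le\sum_j\rho^j\le2$, we have $\|\lambda\|_2\le c$. The matrix
$$\frac{\mathbb E'[\ell_wA_w]+\lambda\bar A}{\mathbb E'\ell_w+\lambda}$$
is positive semidefinite and is an affine combination of the $A_w$. Its image therefore lies in $\mathcal C$, as does the image of $\bar A$. It follows that
$$\big\langle Y,\mathbb E'[\ell_wf_w]\big\rangle\le3\lambda\,h(Y).$$
Finally, $\mathbb E_Y[\ell_wY]=\xi_w$. Taking expectations gives $\gamma/2\le3\|\lambda\|_2\|h(Y)\|_2$. ∎

## D Proof of Theorem 3

We first replace the linear forms by a finite dictionary. Let $T=c\sqrt{\log(1/\epsilon)}$, and let $\phi(g,z)$ be $\langle g,z\rangle/T$ clipped to $[-1,1]$. For $\|w\|\le1$, the function $T\,\mathbb E\phi(w+G,z)$ is within $\epsilon/4$ of $\langle w,z\rangle$.

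By Lemma 1, there is a set $\mathcal D$ of $\mathrm{poly}(d,P,1/\epsilon)$ functions bounded by one such that $\mathcal F_1$ lies within $\epsilon/2$ of $2T\,\mathrm{absconv}(\mathcal D)$. Define
$$\mathcal G_1=\mathrm{absconv}(\mathcal D),\qquad\mathcal G_{l+1}=\mathrm{absconv}(\sigma\circ\mathcal G_l).$$
Since $\sigma$ is positively homogeneous and $1$-Lipschitz, $\mathcal F_L$ lies within $\epsilon/2$ of $2T\mathcal G_L$.

Below, $\tilde O$ hides a factor polylogarithmic in $2|\mathcal D|/\eta$, with constants depending on the depth. A *dictionary* is a finite set of functions of modulus at most one.

**Lemma 6.** *For $\eta\in(0,1]$, there is a real dictionary of cardinality $e^{\tilde O(\eta^{-2})}$ with the following property. Each $f\in\mathcal G_l$ has a random dictionary element $\hat f$ such that $\|\hat f(x)-f(x)\|_2\le\eta$ for every $x$.*

**Lemma 7.** *For $0<\eta\le\delta\le1$, there is a real dictionary of cardinality $e^{\tilde O(1/(\delta\eta))}$ with the following property. Each $f\in\mathcal G_l$ is uniformly within $\eta$ of a combination of its elements with total absolute weight $e^{\tilde O(\delta/\eta)}$.*

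For $s\in[1,1/\epsilon]$, apply Lemma 7 with $\eta=\epsilon/(4T)$ and $\delta=s\epsilon$. By (6), we obtain an $(\epsilon,e^{\Lambda_0s})$-relaxation with $\log M\le\Lambda_0/(\epsilon^2s)$, where $\Lambda_0$ is polylogarithmic in $dP/\epsilon$. Taking $\Lambda=\Lambda_0^2$ and $s=\min\{(\log C)/\Lambda_0,1/\epsilon\}$ proves the theorem. ∎

### D.1 Proof of Lemma 6

For $l=1$, average $\lceil\eta^{-2}\rceil$ randomly sampled signed elements of $\mathcal D$.

For the induction step, write $f=\mathbb E[\varsigma\,\sigma(h)]$ for a random pair consisting of a sign $\varsigma$ and a function $h\in\mathcal G_l$. Let $J=\lceil\log_2(2/\eta)\rceil$ and $\hat h_0=0$. For $i\in[J]$, let $\hat h_i$ estimate $h$ to accuracy $2^{-i}$, and put
$$Z_i=\varsigma\big(\sigma(\hat h_i)-\sigma(\hat h_{i-1})\big).$$
Then $\mathbb EZ_i^2\le9\cdot4^{-i}$ pointwise, and $\sum_i\mathbb EZ_i$ is within $\eta/2$ of $f$.

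Average $n_i=\lceil36J4^{-i}/\eta^2\rceil$ independent copies of $Z_i$, and add these independent averages. The variance is at most $\eta^2/4$. Clipping the sum to $[-1,1]$ gives $\hat f$. The number of possible outcomes, over all $f$, has logarithm $\sum_in_i\,\tilde O(4^i)=\tilde O(\eta^{-2})$. ∎

### D.2 Proof of Lemma 7

For $l=1$, use $\mathcal D$. For the induction step, it suffices to treat $\sigma(h)$ with $h\in\mathcal G_l$. We use complex functions and take real parts at the end.

Let $\eta_i=2^{-i}\delta$ for $0\le i\le J$, where $\eta_J\in[\eta/8,\eta/4]$. Let $h_i$ be the approximation of $h$ to accuracy $\eta_i$ given by the induction hypothesis.

Let $a$ be the pointwise median of $r$ independent estimates of $h$ from Lemma 6, each of accuracy $\delta/2$. For each $x$, we have $|a(x)-h(x)|\le\delta$ except with probability $e^{-r/8}$. Put $\Delta_0=h_0-a$ and $\Delta_i=h_i-h_{i-1}$. Outside the exceptional event, $|\Delta_i(x)|\le3\eta_i$ for all $i$.

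By (7), the function $\sigma(h)$ is within $\eta/2$ of
$$\sum_jb_je^{\mathrm i\omega_jh_J}=\sum_jb_j\,e^{\mathrm i\omega_ja}\prod_{i=0}^Je^{\mathrm i\omega_j\Delta_i}.$$
Replace each $e^{\mathrm i\omega_j\Delta_i}$ by its Taylor polynomial of degree $D_i=\lceil c'(\eta_i/\eta+\log(2/\eta))\rceil$, and call the result $F_a$. Outside the exceptional event, $|\omega_j\Delta_i|\le3c\eta_i/\eta$. For large $c'$, the replacement then changes the value by at most $\eta/4$.

Expand $F_a$ into functions of the following form: $e^{\mathrm i\omega_ja}$ times, for each $i$, at most $D_i$ factors from the dictionaries used in $\Delta_i$. Here $a$ counts as one element of the dictionary for $\Delta_0$. The total absolute weight is at most $e^{s_0}$, where
$$s_0=O(1)+\sum_iD_i\,\tilde O(\delta/\eta_i)=\tilde O(\delta/\eta).$$
This bound does not depend on $r$, and it implies $|F_a|\le e^{s_0}$ everywhere.

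Choose $r$ to be the least odd integer above $8(s_0+\log(8/\eta))$. The exceptional event then contributes at most $\eta/4$ to the expected error. So $\mathbb E_aF_a$ is uniformly within $\eta$ of $\sigma(h)$, and its weight is still at most $e^{s_0}$.

The number of functions that can occur in these expansions has logarithm
$$r\,\tilde O(\delta^{-2})+\sum_iD_i\,\tilde O\Big(\frac1{\delta\eta_i}\Big)=\tilde O\Big(\frac1{\delta\eta}\Big).\qquad∎$$

## References

[1] Y. Zhang, P. Liang and M. J. Wainwright. Convexified convolutional neural networks. arXiv:1609.01000, 2016.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[3] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[4] Y. Zhang, J. D. Lee and M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

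[5] S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

[6] A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

[7] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[8] T. Ergen and M. Pilanci. Implicit convex regularizers of CNN architectures. *ICLR*, 2021.

[9] S. Shalev-Shwartz, O. Shamir and E. Tromer. Using more data to speed-up training time. *AISTATS*, 2012.

[10] V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.

[11] G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

[12] M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*, 2017.

[13] A. A. Sherstov. The approximate degree of DNF and CNF formulas. *STOC*, 2022.

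[14] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[15] A. A. Sherstov and P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of AC⁰. *STOC*, 2019.

[16] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

[17] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[18] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[19] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[20] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.

[21] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911, 2019.

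[22] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[23] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

[24] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[25] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[26] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

[27] A. S. Lewis and H. S. Sendov. Twice differentiable spectral functions. *SIAM J. Matrix Anal. Appl.*, 2001.
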